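# Lower Bounds for Nested Iteration in Active Set Schemes for Unilateral Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Summary:** Hoppe's active set scheme for the five-point obstacle problem on a square is started from the bilinear interpolant of the exact coarse-grid solution. A node is declared active if its height above the obstacle is at most $\theta$ times its residual, and the reduced systems are solved exactly. For every small $\varepsilon>0$ we construct a fixed nondegenerate problem with polynomial load and obstacle on which every choice of $\theta=\theta(h)$ fails. The first step raises the maximum norm error from $O(h^2|\log h|)$ to at least $ch^{3/2+2\varepsilon}$, and the error stays that large for $ch^{-1/4+\varepsilon}$ steps. The exponent $3/2$ is optimal: for smooth nondegenerate data and $\theta\ge h^2/2$ the error is $O(\theta+h^3/\theta)$, whatever the free boundary. Another choice of the first active set preserves the accuracy, but may need almost $h^{-1}$ steps to terminate.

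**AMS Subject Classification:** Primary: 65 K 15, Secondary: 65 N 55, 35 R 35

## 0. Introduction

In [7] HOPPE approximates the solution of a discrete obstacle problem from two sides. His Scheme I is the method of feasible directions of KIRSTEN and TICHATSCHKE [8], and his Scheme II is the active set method of [6]. Both are combined with nested iteration by bilinear interpolation, Scheme I through a correction process that is meant to supply a supersolution. For the elastic-plastic torsion problem he reports that at most three iterations on the finest grid identify the coincidence set.

Nested iteration has become a standard remedy for the mesh dependence of such schemes (cf. [4]). Recently PAPADOPOULOS and HINTERMÜLLER [9] proved that active nodes are released only layer by layer. They observed no growth of the iteration count under nested iteration, but cautioned that growth is likely if the coarse grids represent the obstacle poorly. We know of no earlier polynomial lower bound for nested iteration on a fixed problem with smooth nondegenerate data.

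We show that such growth occurs for polynomial obstacles. It concerns the number of steps needed merely to regain the accuracy of the start iterate.

Scheme II compares the height above the obstacle with the residual, so it depends on a weight $\theta$ that reflects the scaling of the equations. The difference operator used in [7] gives $\theta=1$, the stiffness matrix gives $\theta=h^2$, and scaling to unit diagonal gives $\theta=h^2/4$. The weight is the reciprocal of the parameter in the primal-dual formulation [5] and affects only the first step. For the five-point Laplacian, nondegenerate data and exact solves, the worst case is as follows.

| weight | error after the first step | steps for which it persists, at least |
|---|---|---|
| $\theta\le\kappa h^2$, $\kappa<1/2$ | $1$ | $h^{-1}$ |
| $h^2/2\le\theta\le h^{3/2}$ | $h^3/\theta$ | $(h/\theta)^{1/2}$ |
| $h^{3/2}\le\theta\le1$ | $\theta$ | $\theta^{1/2}/h$ |

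The lower bounds are attained by data independent of $h$. In the middle row this is proved for $\theta=h^s$, up to arbitrarily small losses in the exponents. There the cause is a cusp of the coincidence set, whose thin part is released by mistake. The first row also applies to the correction process for Scheme I.

Section 2 contains the upper bounds and Section 3 the examples. Section 4 treats a start that avoids the loss of accuracy.

## 1. The Nested Iteration Schemes

Let $\Omega=(-1,1)^2$, $h=2^{-l}$, $H=2h$ and $L=\log(1/h)$. We denote by $\Omega_h$ and $\Gamma_h$ the interior and boundary nodes of the grid $h\mathbb Z^2$. Let $D_1,D_2$ be the second difference quotients in $x$ and $y$, and let $A_h=-D_1-D_2$. The inverse $A_h^{-1}$ refers to zero boundary values, and $\|\cdot\|$ is the maximum norm. Positive constants $c,C$ depend only on the data, and $h$ is always sufficiently small, independently of $\theta$.

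The data are $f\in C^2(\bar\Omega)$, $\psi\in C^4(\bar\Omega)$ and $\varphi\in C^{1,1}(\bar\Omega)$ with $\varphi\ge\psi$ on $\partial\Omega$. Let $u_h$ solve
$$\min(A_hu_h-f,\;u_h-\psi)=0\ \text{ on }\Omega_h,\qquad u_h=\varphi\ \text{ on }\Gamma_h. \tag{1.1}$$
The problem is called *nondegenerate* if
$$g:=-\Delta\psi-f\ge g_0>0\quad\text{on }\bar\Omega. \tag{1.2}$$
We write
$$w_h=u_h-\psi,\qquad g_h=A_h\psi-f=g+O(h^2),\qquad \lambda_h=A_hu_h-f=A_hw_h+g_h,$$
and put $\lambda_h=0$ on $\Gamma_h$. Interior nodes with $w_h=0$ are *contact nodes*.

We use the usual consequences of the discrete maximum principle (cf. [7; Lemmas 1.1, 1.2]). A supersolution, that is, a function with $v\ge\psi$ and $A_hv\ge f$, lies above $u_h$. A subsolution, that is, a function with $\min(A_hv-f,v-\psi)\le0$, lies below $u_h$. Both statements hold on any set of nodes on whose boundary the asserted inequality is known.

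Further, $A_h^{-1}1\le\operatorname{dist}(\cdot,\partial\Omega)$, and $A_h^{-1}1_S$ attains its maximum on $S$. Hence
$$\|A_h^{-1}1_S\|\le\delta\quad\text{if $S$ lies within distance $\delta$ of }\partial\Omega. \tag{1.3}$$
For the *first layer* $S$ of interior nodes, comparison with $1_{\Omega_h}$ gives $\|A_h^{-1}1_S\|\le h^2$.

The *reduced solution* for an active set $I\subset\Omega_h$ is the function $v$ with $v=\psi$ on $I$, $A_hv=f$ on $\Omega_h\setminus I$, and $v=\varphi$ on $\Gamma_h$. It is a subsolution. Let $P$ be bilinear interpolation from the grid $H$ to the grid $h$.

**Scheme II($\theta$)**, $\theta>0$:

*Step 1:* Set $u^{(0)}=Pu_H$ and $\nu=0$.

*Step 2:* Compute $r^{(\nu)}=A_hu^{(\nu)}-f$ and
$$I=\{z\in\Omega_h\mid (u^{(\nu)}-\psi)(z)\le\theta\, r^{(\nu)}(z)\}. \tag{1.4}$$

*Step 3:* Let $u^{(\nu+1)}$ be the reduced solution for $I$, increase $\nu$ and go to Step 2.

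Write $w^{(\nu)}=u^{(\nu)}-\psi$. For $\nu\ge1$ one of $w^{(\nu)}$, $r^{(\nu)}$ vanishes at each node, so (1.4) no longer depends on $\theta$. By [7; Thm. 1.2], iterates that start from a subsolution increase and stay below the solution. Thus, for any first active set,
$$u^{(1)}\le u^{(2)}\le\dots\le u_h. \tag{1.5}$$

With exact solves, the correction process of [7; §2] reads as follows.

**Scheme C:** Start from $u^{(0)}=Pu_H$. Given $u^{(\nu)}$, put $\bar u=\max(u^{(\nu)},\psi)$. If $A_h\bar u\ge f$, stop and pass $\bar u$ to Scheme I. Otherwise let $u^{(\nu+1)}$ be the reduced solution for $\{\bar u=\psi,\ A_h\bar u\ge f\}$.

**Remark 1.1:** For $\nu\ge1$ we have $\bar u\le u_h$. Hence, unless Scheme C stops at $\nu=0$, it can stop only with $\bar u=u_h$.

The following lemma is a form of the known layer-by-layer effect (cf. [9; Thm. 6.2]).

**Lemma 1.1:** *Assume* (1.2). *Suppose that all nodes within $n$ grid edges of $z$ are interior and satisfy $w^{(1)}\le0$. Then in both schemes*
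$$\|u_h-u^{(\nu)}\|\ge w_h(z),\qquad 1\le\nu\le n+1.$$

**Proof:** Let $\nu\ge1$, and let $w^{(\nu)}\le0$ at a node and its four neighbours. If the node was inactive, then $r^{(\nu)}=0$ there. If it was active, then $r^{(\nu)}\ge g_h>0$. In either case it satisfies (1.4). In Scheme C we have $\bar u=\psi$ on the stencil, so the node is again active. By induction $w^{(\nu)}\le0$ within $n+1-\nu$ edges of $z$. ■

Finally we record the residual of an interpolant. Let $X_i$ be the coarse second differences of a coarse function $v$. Let $\chi_1,\chi_2$ be the indicators of the coarse columns and the coarse rows. Outside the first layer,
$$A_hPv=-2\chi_1PX_1-2\chi_2PX_2. \tag{1.6}$$
At all coarse interior nodes and all centres of coarse cells, respectively,
$$r^{(0)}=f+2\lambda_H\qquad\text{and}\qquad r^{(0)}=-f. \tag{1.7}$$

## 2. Upper Bounds

We begin with a discrete counterpart of the $C^{1,1}$ estimate of [2].

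**Lemma 2.1:** *We have $0\le\lambda_h\le C$, and $|D_iu_h|\le C$ wherever this difference is defined. In particular, the first difference quotients of $u_h$ are bounded.*

**Proof:** At a contact node $A_hw_h\le0$, so $\lambda_h\le g_h$.

Put $X=D_1u_h$ for $|x|<1$. On the vertical sides, without the corners, put $X=-f-D_2\varphi$. Then $X$ is bounded on the boundary, and $X=-f-\lambda_h-D_2u_h$ at all nodes with $|y|<1$. Applying $D_1$ gives
$$A_hX=D_1f+D_1\lambda_h.$$
At non-contact nodes $\lambda_h=0$, hence $A_hX\ge-C$. At contact nodes $X\ge D_1\psi\ge-C$. The maximum principle yields $D_1u_h\ge-C$, and likewise $D_2u_h\ge-C$. Since the sum $-f-\lambda_h$ is bounded, so are both terms. ■

The logarithm in the next lemma is familiar from two-grid estimates in the maximum norm [10].

**Lemma 2.2:** (i) *On functions vanishing on $\Gamma_h$, the operator $D_iA_h^{-1}=A_h^{-1}D_i$ has norm at most $CL$.*

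(ii) *Let $v$ be a coarse function with $|D_iv|\le K$ wherever defined. Extend $A_Hv$ by zero to $\Gamma_H$. If $A_h\tilde v=PA_Hv$ on $\Omega_h$ and $\tilde v=Pv$ on $\Gamma_h$, then $\|\tilde v-Pv\|\le CKh^2L$.*

**Proof:** (i) Write $A_h=T\otimes I+I\otimes T$, where $T$ is the one-dimensional operator. Then
$$-D_1A_h^{-1}=\int_0^\infty Te^{-tT}\otimes e^{-tT}\,dt.$$
The heat kernel $p_s$ on $\mathbb Z$ is even and unimodal, with $p_s(0)\le Cs^{-1/2}$. Its first difference therefore has $\ell^1$-norm $2p_s(0)$. The second difference of $p_{2s}$ is a convolution of two first differences, so its $\ell^1$-norm is at most $C/s$. By odd periodic extension,
$$\|Te^{-tT}\|\le C\min(h^{-2},t^{-1}).$$
As $\|T^{-1}\|\le1$, we also have $\|e^{-tT}\|\le\min(1,C/t)$. Integration proves (i).

(ii) Take $X_i$ at the interior coarse nodes, extend it by zero, and put $Z_i=\chi_iPX_i$. Then $Z_i$ vanishes on $\Gamma_h$. Checking coarse and intermediate grid lines separately gives $PX_i=2Z_i+\frac{h^2}2D_iZ_i$. By (1.6),
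$$A_h(Pv-\tilde v)=\tfrac{h^2}{2}(D_1Z_1+D_2Z_2)+\rho,$$
where $\rho$ is supported in the first layer and $|\rho|\le CK$. Now apply (i). ■

For $z\in\Omega_H$ let $N(z)$ consist of $z$ and the eight surrounding fine nodes. The first estimate below is of the type proved in [1].

**Lemma 2.3:** *We have $\|u_h-u^{(0)}\|\le Ch^2L$.*

*Let $v$ be the reduced solution for a set $I$ on which $w^{(0)}\le\eta$, where $\eta\ge0$. Let $F$ be the set of coarse contact nodes $z$ with $N(z)\cap I=\emptyset$. Then*
$$0\le u_h-v\le\eta+Ch^2L+\|A_h^{-1}P(\lambda_H1_F)\|. \tag{2.1}$$

**Proof:** Let $z$ be a coarse contact node. Since $w_H\ge0$ has bounded second differences, it is $O(h^2)$ at the four coarse neighbours of $z$, and then also at the four diagonal ones. As $w^{(0)}=Pw_H+O(h^2)$, we get
$$w^{(0)}\ge-Ch^2\ \text{ everywhere},\qquad w^{(0)}\le Ch^2\ \text{ on }N(z). \tag{2.2}$$

Let $A_h\tilde u=f+P\lambda_H$ with $\tilde u=\varphi$ on $\Gamma_h$. This right-hand side differs from $PA_Hu_H$ by $O(1)$ in the first layer and by $O(h^2)$ elsewhere. Also $P\varphi-\varphi=O(h^2)$ on $\Gamma_h$. Lemmas 2.1 and 2.2 therefore give
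$$\|\tilde u-u^{(0)}\|\le Ch^2L.$$
By (2.2), for a large $C$ the function $\tilde u+Ch^2L$ is a supersolution and $\tilde u-Ch^2L$ is a subsolution. This proves the first assertion.

We have $\tilde u-v\le\eta+Ch^2L$ on $I$, and $A_h(\tilde u-v)=P\lambda_H$ off $I$. Let $\zeta$ vanish on $I\cup\Gamma_h$ and solve $A_h\zeta=P(\lambda_H1_{\Omega_H\setminus F})$ elsewhere. By the maximum principle, (2.1) follows once we show that $M:=\max\zeta\le Ch^2$.

If $M>0$, it is attained in the support of the right-hand side, hence within four edges of $I$. For an inactive node $z$ and a neighbour $z'$, the equation gives
$$M-\zeta(z')\le4(M-\zeta(z))+Ch^2.$$
Following a shortest path to $I$, where $\zeta=0$, we obtain $M\le Ch^2$. ■

Next we adapt CAFFARELLI's estimate [3] for the measure of a strip along the free boundary.

**Lemma 2.4:** *Assume* (1.2). *For $h\le\delta\le1$ the set $S_\delta=\{z\in\Omega_h\mid0<w_h(z)\le\delta^2\}$ satisfies $\|A_h^{-1}1_{S_\delta}\|\le C\delta$.*

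**Proof:** By (1.3) we may discard the nodes within $4\delta$ of $\partial\Omega$. On $S_\delta$ we have $D_1w_h+D_2w_h=g_h\ge g_0/2$. By symmetry it suffices to treat the set $S$ of remaining nodes with $D_1w_h\ge g_0/4$.

Let $\partial$ be the forward difference quotient in $x$, and put $v=\partial w_h$. For $z\in S$ and $t\in h\mathbb Z$ with $|t|\le2\delta$, Lemma 2.1 gives
$$0\le w_h(z+te_1)\le\delta^2+tv(z)+Ct^2.$$
Choosing $|t|\ge\delta$ with a suitable sign shows $|v(z)|\le C\delta$. Moreover,
$$g_0h/4\le v(z)-v(z-he_1)\le Ch. \tag{2.3}$$

Let $G$ be $\Omega_h$ without its last column. On $G$ we have $-A_hv=\partial g_h-\partial\lambda_h$, and complementarity gives $v\,\partial\lambda_h\le0$.

The function $\Phi(s)=(s^2+\delta^2)^{1/2}$ is convex. Its derivative has the sign of $s$ and modulus at most one, and $\Phi''\ge c/\delta$ for $|s|\le C\delta$. We use convexity on the four edges at a node and keep the quadratic term on the edge in (2.3). This yields
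$$-A_h\Phi(v)\ge\Phi'(v)(-A_hv)+\frac c\delta1_S\ge-C+\frac c\delta1_S\quad\text{on }G.$$
Thus $\zeta=A_h^{-1}1_S+(\delta/c)\Phi(v)$ satisfies $A_h\zeta\le C\delta$ on $G$. On the boundary of $G$ we have $\zeta\le h+C\delta$, because $v$ is bounded. Hence $\zeta\le C\delta$. ■

**Theorem 2.1:** *Assume* (1.2) *and $\theta\ge h^2/2$. Then the iterates of Scheme* II($\theta$) *satisfy*
$$0\le u_h-u^{(\nu)}\le C\,(\theta+h^3/\theta),\qquad\nu\ge1.$$
*In particular, the error is $O(h^{3/2})$ for $\theta=h^{3/2}$.*

**Proof:** By (1.5) we need only consider $\nu=1$. Lemma 2.1 gives $\|r^{(0)}\|\le C$, so (2.1) holds with $\eta=C\theta$.

Let $z\in F$, and let $z'\in N(z)$ be a cell centre. Both nodes are inactive, so $r^{(0)}\le Ch^2/\theta$ at both by (2.2). Adding the two identities (1.7), we find
$$2\lambda_H(z)=r^{(0)}(z)+r^{(0)}(z')+f(z')-f(z)\le C(h^2/\theta+h). \tag{2.4}$$

Suppose that all eight coarse neighbours of $z$ were contact nodes. Then $\lambda_H(z)=g_H(z)\ge g_0/2$. Since $z$ is inactive and $w^{(0)}(z)=0$, (1.7) gives $f(z)<-g_0$, and so $f(z')<0$. But then
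$$w^{(0)}(z')=\tfrac{h^2}2\Delta\psi(z')+O(h^4)=\tfrac{h^2}2(-f-g)(z')+O(h^4)\le-\theta f(z'),$$
so $z'$ is active, a contradiction.

Hence each $z\in F$ either lies in the first coarse layer, or has one of its eight coarse neighbours in $S=\{0<w_H\le CH^2\}$. The rows of the symmetric matrix $A_H^{-1}$ are nonnegative and superharmonic, so their entries at adjacent nodes differ by a factor of at most 4. By (1.3) and Lemma 2.4,
$$\|A_H^{-1}1_F\|\le H+C\|A_H^{-1}1_S\|\le Ch.$$
By Lemma 2.2 (i), the second differences of $A_H^{-1}1_F$ are $O(L)$. Lemma 2.2 (ii) then gives
$$\|A_h^{-1}P1_F\|\le Ch+Ch^2L^2\le Ch.$$
With (2.4), the bound (2.1) becomes $C(\theta+h^2L+h^3/\theta)$. The middle term is absorbed because $\theta+h^3/\theta\ge2h^{3/2}$. ■

## 3. Lower Bounds

We first show that the constant $1/2$ in Theorem 2.1 cannot be lowered.

**Theorem 3.1:** *Let $0<\kappa<1/2$, and choose $K\ge2$ with $K/(2K+2)>\kappa$. Put*
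$$\psi=\tfrac K4(x^2+y^2),\qquad f=-K-1,\qquad\varphi=\psi+\tfrac12(y^+)^2,$$
*so that $g=1$. Then Scheme* C*, and Scheme* II($\theta$) *with any $\theta\le\kappa h^2$, satisfy*
$$\|u_h-u^{(\nu)}\|\ge1/128,\qquad1\le\nu\le1/(8h).$$

**Proof:** On every grid $u_h=\varphi$, with $\lambda_h=0,\frac12,1$ for $y>0$, $y=0$, $y<0$ respectively. The start iterate has the following properties.

- At coarse nodes, $w^{(0)}\ge0$ and $r^{(0)}\le1-K<0$.
- At midpoints of coarse edges, $w^{(0)}\ge Kh^2/4$ and $r^{(0)}\le1$.
- At cell centres, $w^{(0)}\ge Kh^2/2$ and $r^{(0)}=K+1$.

So both schemes begin with the empty active set, and $e=u_h-u^{(1)}=A_h^{-1}\lambda_h$.

Since $\lambda_h(x,y)+\lambda_h(x,-y)=1$ and $A_h^{-1}1\ge\frac14(1-x^2)(1-y^2)$, we have $e(x,0)\ge\frac18(1-x^2)$. The maximum principle gives
$$e\ge\tfrac18\big((1-y)^2-x^2\big)\quad\text{for }y\ge0.$$
Hence $w^{(1)}=y^2/2-e\le0$ for $|x|\le\frac18$, $0\le y\le\frac14$. Apply Lemma 1.1 at $(0,\frac18)$. ■

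For larger weights we use a coincidence set with a cusp. Such singularities were exhibited by SCHAEFFER [11]; we need a version with polynomial data.

Fix even integers $p\ge0$ and $m>2p+1$, and put $a(x)=\alpha x^m$. Define a polynomial $Q$, even in $y$, by
$$\frac{2\alpha}{m+1}\operatorname{Im}(x+iy)^{m+1}=2ay-y^3Q,$$
and set
$$W=(y-a)^2\Big(\frac12+\frac{(a+2y)\,Q}{4}\Big).$$
Expanding gives $W(x,y)-W(x,-y)=-2ay+y^3Q$, which is harmonic. Hence $g:=\Delta W$ is even in $y$, and $W_y(x,0)=-a$. Also $g(0,0)=1$.

As $\alpha\to0$, the coefficients of $W$ tend to those of $y^2/2$. Fix $0<\alpha\le10^{-4}$ so small that on $\bar\Omega$ we have $g\ge\frac12$ and the second factor of $W$ is at least $\frac14$.

Let $f=-x^p/100$, and let $\psi$ be the polynomial with
$$-\Delta\psi=f+g,\qquad\psi=\psi_y=0\ \text{ on }y=0.$$
It exists because the recursion for its coefficients in powers of $y$ terminates. Finally put
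$$w=\begin{cases}W(x,|y|),&|y|>a(x),\\ 0,&|y|\le a(x),\end{cases}\qquad\varphi=u=\psi+w.$$
Then $u\in C^{1,1}$ solves the continuous obstacle problem, with coincidence set $\{|y|\le\alpha x^m\}$, and (1.2) holds. We call this **Problem $(m,p)$**.

**Theorem 3.2:** *For Problem $(m,p)$ put $\sigma=(m+1)/(m-p)<2$. Scheme* II($\theta$) *has the following properties.*

(i) *If $\theta\le h^{2-p/(m-p)}$, then $\|u_h-u^{(\nu)}\|\ge ch^\sigma$ for $1\le\nu\le ch^{\sigma/2-1}$.*

(ii) *If $t:=\min(\theta,1)\ge h^2L^3$, then $\|u_h-u^{(\nu)}\|\ge ct$ for $1\le\nu\le c\sqrt t/h$.*

The proof needs precise information on the discrete solutions. First,
$$\|w_k-w\|\le Ch^2L\qquad\text{for }k\in\{h,H\}. \tag{3.1}$$
Indeed, the nodal values of $u$ solve (1.1) with a perturbed load. The perturbation is $O(h^2)$, except at $O(1/h)$ nodes near the curves $|y|=a(x)$, where it is bounded. The entries of $A_h^{-1}$ are $O(h^2L)$, so comparison gives $\|u_h-u\|\to0$. Summing the first estimate of Lemma 2.3 over all finer levels yields (3.1).

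Let $\ell$ be the power of two with $8\ell\le h^{1/(m-p)}<16\ell$. Then $h=o(\ell)$ and $h^2L=o(\ell^{m+1})$. Put
$$U(x,y)=W(x,|y|)-W(x,0).$$
Uniformly for $\ell\le x\le7\ell$ and $|y|\le\ell$, we have
$$\alpha\ell^m\le a\le\frac{h|f|}{100},\qquad U=-a|y|+\big(\tfrac12+o(1)\big)y^2. \tag{3.2}$$

**Lemma 3.1:** *Let $k\in\{h,H\}$. At the nodes of $\Omega_k$ with $2\ell\le x\le6\ell$ and $|y|\le\ell$,*
$$|w_k-U|\le o(\ell^m)\,|y|. \tag{3.3}$$
*At those with $2\ell<x<6\ell$ we have $\lambda_k=0$ for $y\ne0$, and $\lambda_k=(2+o(1))\,a/k$ for $y=0$.*

**Proof:** For $\ell\le x\le7\ell$ we have $W(x,0)=O(a^2)=O(h^2)$ and $W_{xx}(x,0)=O(a^2/\ell^2)$. Taylor expansion gives
$$A_kU+g_k=\begin{cases}O(h^2/\ell^2),&y\ne0,\\ 2a/k+W_{xx}(x,0)+O(k)=(2+o(1))\,a/k,&y=0.\end{cases} \tag{3.4}$$

Fix a grid abscissa $x_0\in[2\ell,6\ell]$. On the square $|x-x_0|\le\ell$, $|y|\le\ell$ consider
$$V^\pm=U\pm\eta\,\ell^{-2}b,\qquad b=(x-x_0)^2+4\ell|y|-2y^2,\qquad\eta=Kh^2L.$$
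Here $b\ge0$, and $b\ge\ell^2$ on the boundary of the square. Further, $A_kb=2$ off the axis $y=0$, and $A_kb=2-8\ell/k$ on it.

Since $a<k$, we have $U=w+O(h^2)$ at the nodes. By (3.1), a large constant $K$ therefore ensures $V^-\le w_k\le V^+$ on the boundary of the square.

By (3.2), $V^+\ge0$ at the nodes. By (3.4) and $\eta/\ell=o(\ell^m)$, we have $A_kV^++g_k\ge0$ both on and off the axis. Hence $\psi+V^+$ is a supersolution, and $w_k\le V^+$.

Off the axis $A_kV^-+g_k\le0\le A_kw_k+g_k$, and on it $V^-\le0\le w_k$. Hence $w_k\ge V^-$.

At $x=x_0$ these two bounds give $|w_k-U|\le4\eta|y|/\ell$, which is (3.3). In particular $w_k=0$ on the axis, and $w_k>0$ off it by (3.2). The value of $\lambda_k$ on the axis follows from (3.3) and (3.4). ■

**Proof of Theorem 3.2:** (i) Let $\rho=\ell/2$ and $B=\{|x-4\ell|\le\rho,\ |y|\le\rho\}$. We show that the first active set misses $B$. Let $X_i$ be the coarse second differences of $u_H$, so that $X_1+X_2=-f-\lambda_H$. Note that $Pf\le f$, because $f$ is concave.

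On the axis $u^{(0)}=\psi=0$ and $X_1=0$. By (1.6), Lemma 3.1 and (3.2),
$$r^{(0)}=2Pf-f+2P\lambda_H\le f+(2+o(1))\,a/h<0.$$
These nodes are therefore inactive for every $\theta$.

Off the axis, (1.6) gives $r^{(0)}=-f-2\chi_1PX_1$ on intermediate rows, and $r^{(0)}=2Pf-f+2(1-\chi_1)PX_1$ on coarse rows. In both cases
$$r^{(0)}\le|f|+2|PX_1|.$$
The function $\psi+U$ is $|y|$ times a polynomial in $x$ and $|y|$. With (3.3) this gives $|X_1|\le\big(C+o(\ell^m/h^2)\big)|y|$. The assumption on $\theta$ implies
$$\theta|f|\le h^2/100,\qquad\theta=o(h),\qquad\theta\ell^m/h^2\le h.$$
As $|y|\ge h$, we conclude that $\theta r^{(0)}\le(\frac1{100}+o(1))y^2$.

On the other hand, $\psi=-\frac12(1+f(0,0)+o(1))y^2$ near $B$. By (3.2) and (3.3), $|u_H|\le y^2/100$ at the coarse nodes there. Consequently $|u^{(0)}|\le y^2/50$ and $w^{(0)}\ge y^2/3$ off the axis. So all nodes of $B$ are inactive.

It follows that $e=u_h-u^{(1)}\ge0$ satisfies $A_he=\lambda_h$ on $B$. By Lemma 3.1, $\lambda_h\ge\alpha\ell^m/h$ on the axis. Consider
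$$\beta=\frac{\alpha\ell^m}{4\rho}\Big((\rho-|y|)^2-(x-4\ell)^2\Big).$$
This function is nonpositive on $\partial B$ and discrete harmonic off the axis, and $A_h\beta=\alpha\ell^m/h$ on the axis. Hence $e\ge\beta$. In particular,
$$e\ge E:=\alpha\ell^{m+1}/16\qquad\text{for }|x-4\ell|\le\rho/4,\ |y|\le\rho/4.$$

We have $y^2/3\le w_h\le y^2$ on $B$, as well as $h=o(\sqrt E)$ and $\sqrt E=o(\ell)$. Let $n=\lfloor\sqrt E/(2h)\rfloor$ and $z=(4\ell,nh)$. Then $w^{(1)}\le y^2-E\le0$ within $n$ edges of $z$, while $w_h(z)\ge E/16$. Since $E\ge ch^\sigma$, Lemma 1.1 proves (i).

(ii) Let $\gamma>0$ be a small constant, and let $z$ be a node nearest to $(\frac12,\,a(\frac12)+\gamma\sqrt t)$. Let $B$ now be the square of half-width $2\gamma\sqrt t$ about $z$. By (3.1), for sufficiently small $\gamma$,
$$w_h(z)\ge ct,\qquad w^{(0)}\le C\gamma^2t+Ch^2L\le t|f|\ \text{ on }B.$$
By (1.7), all cell centres in $B$ are active.

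The positive part of $w^{(1)}$ is bounded and discrete subharmonic, and it vanishes at these centres. Every node is within two edges of a centre. So the maximum of the positive part decreases by at least the factor $15/16$ each time two layers are removed from $B$.

Since $\sqrt t/h\ge L^{3/2}$, this maximum is $o(h^2)$ on the square of half-width $\gamma\sqrt t$. At an inactive node inside that square, $4w^{(1)}$ is the sum of the four neighbouring values minus $h^2g_h$, and hence negative. Lemma 1.1 proves (ii). ■

**Corollary 3.1:** *Let $p\ge2$ be even. For Problem $(3p,p)$, all sufficiently small $h$ and every $\theta>0$, Scheme* II($\theta$) *satisfies $\|u_h-u^{(0)}\|\le Ch^2L$ and*
$$\|u_h-u^{(\nu)}\|\ge c\,h^{\frac32+\frac1{2p}}\qquad\text{for }1\le\nu\le c\,h^{-\frac14+\frac1{4p}}.$$

**Proof:** The first bound is Lemma 2.3. For the second, use Theorem 3.2 (i) if $\theta\le h^{3/2}$, and (ii) otherwise. ■

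**Remark 3.1:** For $\theta=h^s$ with $0\le s\le2$, the exponent $\min(s,3-s)$ in Theorem 2.1 is optimal. For $s\le\frac32$ this is Theorem 3.2 (ii). For $s\ge\frac32$, take $m-p$ large and $p/(m-p)$ slightly above $2-s$. Then (i) applies, and $\sigma=1+(p+1)/(m-p)$ is arbitrarily close to $3-s$.

For the stiffness matrix scaling $\theta=h^2$, already Problem $(2,0)$, whose free boundary consists of two tangent parabolas, has an error of at least $ch^{3/2}$ for $ch^{-1/4}$ steps.

## 4. Finite Termination

The loss of accuracy disappears if the first step ignores the residual and uses a tolerance, as is done for Scheme I in [7; Remark 1.2]. By the *tolerance start* we mean Scheme II with first active set $\{w^{(0)}\le h^2\}$. We determine its worst-case termination count up to a factor $L$.

**Theorem 4.1:** (i) *With the tolerance start, $\|u_h-u^{(\nu)}\|\le Ch^2L$ for all $\nu\ge0$. This does not require* (1.2).

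(ii) *If* (1.2) *holds and $\psi<\varphi$ on $\partial\Omega$, the tolerance start reaches $u_h$ within $Ch^{-1}L^{1/2}$ steps.*

(iii) *There is a fixed problem with $C^\infty$ data, satisfying the assumptions of* (ii)*, on which it needs at least $ch^{-1}L^{-1/2}$ steps. On this problem the same bound holds for every first active set with $\|u_h-u^{(1)}\|>e^{-1/h}$.*

**Proof:** (i) All coarse contact nodes are active. Hence Lemma 2.3 applies with $F=\emptyset$ and $\eta=h^2$. Now use (1.5).

(ii) Nodes with $w^{(1)}<0$ become active, so (1.5) gives $w^{(\nu)}\ge0$ for $\nu\ge2$. If such an iterate differs from $u_h$, some node has $w^{(\nu)}=0$ and $r^{(\nu)}<0$. This node is released, and (1.5) gives $4w^{(\nu+1)}\ge-h^2r^{(\nu)}>0$ there. It stays above the obstacle from then on. By (i) it belongs to $S_\delta$ with $\delta=ChL^{1/2}$. So at most $2+\operatorname{card}S_\delta$ steps are needed.

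By Lemma 2.1 and the boundary assumption, $S_\delta$ keeps a fixed distance from $\partial\Omega$. The function $\omega=\cos\frac{\pi x}2\cos\frac{\pi y}2$ is an eigenvector of $A_h$ with bounded eigenvalue. Lemma 2.4 therefore gives
$$c\operatorname{card}S_\delta\le\sum_{\Omega_h}\omega\,1_{S_\delta}\le C\sum_{\Omega_h}\omega\,A_h^{-1}1_{S_\delta}\le C\delta h^{-2}.$$

(iii) Let $f=\varphi=0$ and
$$\psi=-\tfrac12y^2-d(x),\qquad d(x)=\alpha\exp\big(-e^{1/x^2}\big),\qquad d(0)=0,$$
with $0<\alpha\le1$ so small that $d''\ge-\frac12$. Then $u_h=0$. For $\nu\ge1$ the error $e^{(\nu)}=-u^{(\nu)}$ is nonnegative, and it is discrete harmonic at inactive nodes.

Put $n=\lfloor h^{-1}(2L)^{-1/2}\rfloor$, $z_j=(jh,0)$ and $d_j=d(jh)$. On $(0,nh]$ we have $e^{1/x^2}\ge h^{-2}$ and $(\log d)'\ge2h^{-2}$. Hence
$$d_n\le\exp(-h^{-2}),\qquad d_{j+1}\ge4d_j\quad(1\le j<n).$$

Suppose $e^{(\nu)}(z_{j+1})\ge d_{j+1}$. If $z_j$ was inactive, then $e^{(\nu)}(z_j)\ge d_j$, that is, $w^{(\nu)}(z_j)\le0$. If it was active, then $h^2r^{(\nu)}(z_j)\ge d_{j+1}-4d_j\ge0$. In both cases $z_j$ is active in the next step, and $e^{(\nu+1)}(z_j)=d_j>0$.

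Thus $e^{(1)}(z_n)\ge d_n$ implies $u^{(\nu)}\ne u_h$ for $1\le\nu\le n$. This covers the tolerance start, for which $z_n$ is active.

Suppose instead that $e^{(1)}(z_n)<d_n$. Then $z_n$ is inactive. Every interior node can be reached from $z_n$ by a path of at most $5/h$ edges whose intermediate nodes are interior and off the axis. On leaving an inactive node, $e^{(1)}$ grows by a factor of at most 4. A node off the axis with $e^{(1)}<h^2/2$ is inactive. Induction along the path gives $\|e^{(1)}\|\le4^{5/h}d_n\le e^{-1/h}$. ■

## 5. Conclusion

With exact solves, neither nested algorithm of [7] has a mesh-independent step count on nondegenerate problems with polynomial load and obstacle. The correction process for Scheme I can need a multiple of $h^{-1}$ steps. For Scheme II, no scaling of the equations guarantees an order better than $3/2$ after the first step, or a recovery within $O(h^{-\gamma})$ steps for any $\gamma<1/4$. The weight $\theta=h^{3/2}$ attains the order $3/2$. We have not proved a matching upper bound for the number of recovery steps.

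The loss of accuracy comes from applying (1.4) to the residual of a bilinear interpolant. The tolerance start removes it for arbitrary free boundaries, although its termination count remains mesh dependent.
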